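# Lower Bounds for Updating the Lasso via the Least Squares Refit with Normal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many insertions and deletions of variables are needed to update a lasso solution after one new observation. The data are jointly normal with a well-conditioned covariance matrix, and the sample size $n$ exceeds the number $m$ of predictors by at least a constant factor. The penalty is nonrandom and of order $\sqrt n$, and a fixed fraction of the true coefficients are $O(n^{-1/2})$. The DWL-update algorithm of Chang and Tsay restarts from the least squares refit on the old active set and was expected to finish in a few steps. We prove that, when $n$ is of order $m$, it takes at least a constant times $m$ steps with probability tending to one, for every such distribution. The reason is that the refit reverses a positive fraction of the signs. We derive the exact conditional distribution of the refit given the lasso solution and its residual. For independent predictors with coefficients $O(n^{-1/2})$, this yields the limiting fraction of reversed signs and a sharp threshold $n\approx2p\log p$ for their disappearance, where $p$ is the number of selected variables. For a block diagonal design, the linear bound holds for all $n\ge2m$. We also show how far the algorithm can be improved: the smallest possible expected number of steps is of exact order $m/\sqrt n$.

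*Key words:* Active set, Dynamic weighted lasso, Homotopy, Lasso, Lower bound, Refitting, Sign reversal, Updating, Wishart distribution

## 1. Introduction

When data arrive sequentially, the lasso of Tibshirani [17] has to be fitted many times to almost identical samples. The LARS-lasso algorithm of Efron et al. [7] builds each solution from zero, so it takes at least as many steps as there are nonzero coefficients. It is natural to hope that the previous solution removes most of this work.

Chang and Tsay [4] met this problem in estimating a covariance matrix through lasso regressions. Their dynamic weighted lasso (DWL) algorithm follows the solution while each coefficient's penalty changes at its own rate, and it can start from the least squares fit on any subset of variables. Their DWL-update algorithm takes this subset to be the old active set. They argued that a correct or nearly correct subset leaves only a few steps to take, so that an update costs nearly $O(m^2)$ operations at moderate sample sizes. A simulation with 100 independent normal predictors supported the argument.

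Other updating algorithms were given by Garrigues and El Ghaoui [8] and Asif and Romberg [1], who also assessed the number of steps by experiment. The theory of step counts has mostly concerned the whole regularization path. Mairal and Yu [11] showed that it has $(3^m+1)/2$ segments in the worst case, and Li and Singer [10] gave a polynomial bound for randomly perturbed designs. The effect of a single observation on the active set has been studied in connection with cross validation. The cavity heuristics of Obuchi and Kabashima [15] suggest about $\sqrt m$ changes when $n$ is proportional to $m$, and Auddy et al. [2] proved a sublinear upper bound for the elastic net. That a least squares refit can reverse a lasso sign was noted by Meinshausen [12] and Chzhen et al. [5]. We know of no published result on how often this happens with random data, or on the number of steps of the DWL-update algorithm.

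We answer these questions for well-conditioned normal data and penalties of order $\sqrt n$, under assumptions (A1)–(A3) below. This is the range of penalties in which the lasso selects a positive fraction of the variables.

Our main result is that the DWL-update algorithm takes at least a constant times $m$ steps when $n$ is of order $m$. Up to a constant, it therefore saves nothing against the number of nonzero coefficients, which is the benchmark used in [4]. The bound holds for every distribution in the class, including the model simulated there. For one correlated design it holds at all sample sizes $n\ge2m$, even those at which the guessed active set is exactly right with probability tending to one.

The proof rests on an exact formula for the law of the refit given the lasso solution and its residual. The formula is valid for every nonsingular normal distribution and every $n>m$. It shows that refitting adds fresh noise to the selected coefficients, of size $\sqrt{p/n}$ relative to the shrinkage that it removes.

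We also determine what can be achieved. Every algorithm that changes the old active set one index at a time needs at least a constant times $m/\sqrt n$ steps on average, and the homotopy of [8] attains this order. Thus, when $n$ is of order $m$, the number of steps can be reduced to order $\sqrt m$ and no further.

Section 2 describes the two algorithms and our assumptions. Section 3 finds the optimal order of the number of steps. The distribution of the refit is derived in Section 4 and applied to the DWL-update algorithm in Section 5. Section 6 discusses the scope of the results.

## 2. The Updating Methods

### 2.1. Characterization of the Lasso Solution

Let $\mathbf X$ be an $n\times m$ matrix of rank $m$ and $\mathbf y$ the response vector. Put $\mathbf G=\mathbf X'\mathbf X$ and $\mathbf b=\mathbf X'\mathbf y$, and let $\ell$ and $L$ be the smallest and largest eigenvalues of $\mathbf G$. For $\mathbf z\in\mathbb R^m$ and $\gamma>0$, let $\boldsymbol\beta(\mathbf z,\gamma)$ be the solution of

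$$\text{minimize}\quad\tfrac12\boldsymbol\beta'\mathbf G\boldsymbol\beta-\mathbf z'\boldsymbol\beta+\gamma\|\boldsymbol\beta\|_1. \tag{1}$$

It is characterized by the condition

$$\mathbf z-\mathbf G\boldsymbol\beta\in\gamma\,\partial\|\boldsymbol\beta\|_1. \tag{2}$$

The lasso solution with penalty $\lambda=2\gamma$ is $\widehat{\boldsymbol\beta}=\boldsymbol\beta(\mathbf b,\gamma)$. Let $\mathbf r=\mathbf y-\mathbf X\widehat{\boldsymbol\beta}$ be its residual, $\mathcal A$ its nonzero index set, $p=|\mathcal A|$, and $\mathbf s=(s_k)_{k\in\mathcal A}$ its signs. Write $\mathbf G_{\mathcal A}=\mathbf X_{\mathcal A}'\mathbf X_{\mathcal A}$. The *refit* $\widetilde{\boldsymbol\beta}$ is the least squares fit on $\mathcal A$. By (2),

$$\widetilde{\boldsymbol\beta}_{\mathcal A}=\widehat{\boldsymbol\beta}_{\mathcal A}+\gamma\mathbf G_{\mathcal A}^{-1}\mathbf s. \tag{3}$$

Since $\mathbf r'\mathbf X\widehat{\boldsymbol\beta}\ge0$, the fitted vector and the residual of any lasso have norm at most $\|\mathbf y\|$.

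Let $\boldsymbol\beta^{(k)}(\mathbf z,\gamma)$ solve (1) under the constraint $\beta_k=0$. It does not depend on $z_k$. Define

$$U_k(\mathbf z,\gamma)=z_k-\big(\mathbf G\boldsymbol\beta^{(k)}(\mathbf z,\gamma)\big)_k.$$

**Lemma 2.1.** *(a) The maps $\boldsymbol\beta$ and $\boldsymbol\beta^{(k)}$ are monotone and $1/\ell$-Lipschitz in $\mathbf z$, and $\sqrt m/\ell$-Lipschitz in $\gamma$.*

*(b) We have $\beta_k=0$ if and only if $|U_k|\le\gamma$, and then $\boldsymbol\beta=\boldsymbol\beta^{(k)}$. In all cases, $|U_k|\le\gamma+L(1+L/\ell)|\beta_k|$.*

*Proof.* The subdifferential in (2) is monotone. Hence the solutions at $\mathbf z_1$ and $\mathbf z_2$ satisfy $(\mathbf z_1-\mathbf z_2)'(\boldsymbol\beta_1-\boldsymbol\beta_2)\ge\ell\|\boldsymbol\beta_1-\boldsymbol\beta_2\|^2$. Moreover, $\boldsymbol\beta(\mathbf z,\gamma)=\boldsymbol\beta(\mathbf z+(\gamma_1-\gamma)\mathbf v,\gamma_1)$, where $\mathbf v$ is the subgradient in (2) and $\|\mathbf v\|\le\sqrt m$. The same arguments apply to $\boldsymbol\beta^{(k)}$, which proves (a).

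The vector $\boldsymbol\beta^{(k)}$ satisfies (2) exactly when $|U_k|\le\gamma$. Outside coordinate $k$, $\boldsymbol\beta(\mathbf z,\gamma)$ agrees with $\boldsymbol\beta^{(k)}(\mathbf z-\beta_k\mathbf G\mathbf e_k,\gamma)$, so $\|\boldsymbol\beta-\boldsymbol\beta^{(k)}\|\le(1+L/\ell)|\beta_k|$. Together with $|z_k-(\mathbf G\boldsymbol\beta)_k|\le\gamma$, this proves (b). □

### 2.2. The Two Algorithms

A new observation $(\mathbf x,y_+)$ arrives and $\gamma$ is replaced by $\gamma_+$. Let $\widehat{\boldsymbol\beta}_+$ be the lasso solution for all $n+1$ observations and $\mathcal A_+$ its nonzero index set. A *step* is the insertion or deletion of one index. In both algorithms below, a step costs $O(m^2)$ operations.

The DWL-update algorithm [4, Section 5.3] starts from the least squares fit $\boldsymbol\beta^0$ on $\mathcal A$, computed from all $n+1$ observations. This is a weighted lasso solution with zero penalties on $\mathcal A$ and large penalties elsewhere. The algorithm moves the penalties linearly to their target and follows the solution. Let $N_D$ be its number of steps. We use only one property of the path: a coefficient with opposite signs in $\boldsymbol\beta^0$ and $\widehat{\boldsymbol\beta}_+$ must be deleted and inserted again. Our bounds therefore hold for any choice of the initial penalties outside $\mathcal A$.

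The homotopy of [8] has two stages, which we parameterize as follows. The first follows $\boldsymbol\beta(\mathbf b,\cdot)$ from $\gamma$ to $\gamma_+$. The second follows $\boldsymbol\beta(\mathbf b+t\mathbf x,\gamma_+)$ from $t=0$ to the root of

$$t+\mathbf x'\boldsymbol\beta(\mathbf b+t\mathbf x,\gamma_+)=y_+. \tag{4}$$

By Lemma 2.1, the left side is continuous and increases with slope at least one, so the root exists and is unique. At the root, (2) is the optimality condition for $\widehat{\boldsymbol\beta}_+$. Let $N_H$ be the total number of steps in the two stages.

### 2.3. The Assumptions

The $n+1$ observations are independent $\mathcal N_{m+1}(\mathbf 0,\Sigma)$ vectors whose last coordinate is the response. Let $\Psi$ be the covariance matrix of the predictors. Write $\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is independent of $\mathbf X$. For a constant $K>1$, we assume the following.

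- **(A1)** The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $n\ge(1+1/K)m$.
- **(A2)** The penalties are nonrandom, $\sqrt n/K\le\gamma\le K\sqrt n$, and $|\gamma_+-\gamma|\le K/\sqrt n$.
- **(A3)** The set $\mathcal J=\{k:|\beta_k^*|\le K/\sqrt n\}$ has at least $m/K$ elements.

By (A1), every conditional variance of one coordinate given others lies in $[1/K,K]$, and $\|\boldsymbol\beta^*\|\le K$. Hence (A3) holds automatically, with a larger $K$, when $n/m$ is bounded. Nonrandom penalty weights that are bounded above and below can be absorbed into $\Sigma$.

The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. Limits are taken as $m\to\infty$.

The extreme singular values of an $n\times m$ standard normal matrix lie within $\sqrt m+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ [6, Theorem II.13]. If $n-m\ge4$ and $u\ge1$, the smallest is below $(n-m+1)/(eu\sqrt n)$ with probability at most $u^{-(n-m+1)}$ [9, Proposition 10.4]. Consequently, every fixed moment of $L/n$ and $n/\ell$ is bounded for large $n$.

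By these bounds and chi-square tail bounds, there is an event $\mathcal E$ with probability tending to one on which

$$cn\le\ell\le L\le Cn,\quad\|\mathbf y\|^2+y_+^2\le Cn,\quad\min_{\boldsymbol\beta}\|\mathbf y-\mathbf X\boldsymbol\beta\|^2\ge cn,\quad\|\mathbf X'\boldsymbol\varepsilon\|^2\le Cmn,\quad\|\mathbf x\|^2\le Cm.$$

Since $\widehat{\boldsymbol\beta}-\boldsymbol\beta^*=\mathbf G^{-1}(\mathbf X'\boldsymbol\varepsilon-\mathbf X'\mathbf r)$ and $\|\mathbf X'\mathbf r\|\le\gamma\sqrt m$, we have on $\mathcal E$

$$\|\widehat{\boldsymbol\beta}\|\le C,\qquad\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2\le Cm/n,\qquad\|\mathbf r\|^2\ge cn. \tag{5}$$

## 3. The Optimal Number of Steps

### 3.1. A Lower Bound for All Algorithms

An algorithm that begins with $\mathcal A$ must insert or delete every index in the symmetric difference $\mathcal A\triangle\mathcal A_+$. We bound the size of this set by leaving out one predictor at a time, as in the cavity method.

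**Theorem 3.1.** *Under (A1)–(A3), $E|\mathcal A\triangle\mathcal A_+|\ge cm/\sqrt n$ for all large $m$.*

*Proof.* Fix $k\in\mathcal J$, and let $\mathcal F_k$ be generated by all data except the $n+1$ values of predictor $k$. Given $\mathcal F_k$, these values are independent and normal, with a common variance in $[1/K,K]$.

Let $\mathbf r^{(k)}\in\mathbb R^n$ and $\mathbf r_+^{(k)}\in\mathbb R^{n+1}$ be the residuals of the old and new lasso problems without predictor $k$. Both are $\mathcal F_k$-measurable. Let $U_k$ and $U_k^+$ be their inner products with the old and new $k$-th columns. By Lemma 2.1, $k\in\mathcal A$ if and only if $|U_k|>\gamma$, and $k\in\mathcal A_+$ if and only if $|U_k^+|>\gamma_+$.

Let $t_k$ be the last entry of $\mathbf r_+^{(k)}$ and $\mu_k=E(U_k\mid\mathcal F_k)$. For a small constant $\eta$, let $\mathcal H_k\in\mathcal F_k$ be the event

$$\|\mathbf r^{(k)}\|^2\ge cn,\qquad\|\mathbf y\|^2+y_+^2\le Cn,\qquad|t_k|\ge\eta,\qquad|\mu_k|\le\sqrt n/\eta.$$

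We first show that the average of $P(\mathcal H_k)$ over $\mathcal J$ is at least $1/2$. The first two conditions hold on $\mathcal E$. For the third, put

$$e_k=y_+-\mathbf x'\boldsymbol\beta^{(k)}(\mathbf b,\gamma_+). \tag{6}$$

The number $t_k$ solves (4) with $\boldsymbol\beta^{(k)}$ in place of $\boldsymbol\beta$. Thus $|e_k|\le(1+\|\mathbf x\|^2/\ell)|t_k|\le C|t_k|$ on $\mathcal E$. Given $(\mathbf X,\mathbf y,\mathbf x)$, the variable $e_k$ is normal with variance $\sigma^2$. Hence $P(|t_k|<\eta)\le C\eta+o(1)$.

For the fourth condition, the symmetry of $U_k$ about $\mu_k$ gives $P(|\mu_k|>\sqrt n/\eta)\le2P(|U_k|>\sqrt n/\eta)$. On $\mathcal E$, Lemma 2.1(b) and (5) give $\sum_{k\in\mathcal J}U_k^2\le Cmn$. The average of these probabilities over $\mathcal J$ is therefore at most $C\eta^2+o(1)$. A small enough $\eta$, now fixed, gives the claim.

Condition on $\mathcal F_k$ and suppose that $\mathcal H_k$ holds. The variable $U_k$ is normal with mean $O(\sqrt n)$ and variance of order $n$, so its density is at least $c/\sqrt n$ on $[\gamma-1,\gamma+1]$. Given also $U_k=u$, the variable $U_k^+$ is normal with variance at least $t_k^2/K$. Its mean is affine in $u$, with slope at most $\|\mathbf r_+^{(k)}\|/\|\mathbf r^{(k)}\|\le C$ in absolute value.

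It follows that $f(u)=P(|U_k^+|>\gamma_+\mid\mathcal F_k,U_k=u)$ is $C$-Lipschitz. Choose a constant $h\le1$ such that $|f(u+h)-f(u)|\le1/2$ for all $u$. Then

$$P(k\in\mathcal A\triangle\mathcal A_+\mid\mathcal F_k)\ge\frac c{\sqrt n}\int_{\gamma-h}^{\gamma}\{f(u)+1-f(u+h)\}\,du\ge\frac{ch}{2\sqrt n}.$$

Taking expectations and summing over $\mathcal J$ completes the proof. □

### 3.2. A Matching Upper Bound

**Theorem 3.2.** *Under (A1) and (A2), $EN_H\le Cm/\sqrt n$ for all large $n$.*

*Proof.* We show that the expected number of steps involving a given index $k$ is at most $C/\sqrt n$. By Lemma 2.1(b), such steps occur only where $|U_k|$ equals the current penalty, and at most two occur at each such point.

Condition on $\mathbf X$, on the new observation, and on all entries of $\mathbf b$ except $b_k$. Since $\mathbf b\mid\mathbf X\sim\mathcal N(\mathbf G\boldsymbol\beta^*,\sigma^2\mathbf G)$, the entry $b_k$ is conditionally normal with variance $\sigma^2/(\mathbf G^{-1})_{kk}\ge\sigma^2\ell$. Suppose that a Lipschitz function $\psi$ and an interval $I$ are determined by the conditioning variables. The number of points of $I$ at which $\psi=v$ integrates over $v$ to $\int_I|\psi'|$. Hence

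$$E\,\#\{t\in I:b_k+\psi(t)=0\}\le C\,E\Big[\ell^{-1/2}\int_I|\psi'(t)|\,dt\Big]. \tag{7}$$

In the first stage, take $\psi(t)=U_k(\mathbf b,t)-b_k\pm t$. Here $|\psi'|\le1+L\sqrt m/\ell$ and $|I|\le K/\sqrt n$, so (7) is at most $C/\sqrt n$.

In the second stage, take $\psi(t)=U_k(\mathbf b+t\mathbf x,\gamma_+)-b_k\pm\gamma_+$. The root of (4) depends on $b_k$, so we need another interval. Every $t$ between zero and the root satisfies $t^2\le t\{y_+-\mathbf x'\boldsymbol\beta(\mathbf b+t\mathbf x,\gamma_+)\}$. At a step involving $k$ we have $\boldsymbol\beta=\boldsymbol\beta^{(k)}$, and the monotonicity of $\boldsymbol\beta^{(k)}$ then gives $t^2\le te_k$, with $e_k$ as in (6). We may thus take $I=[-|e_k|,|e_k|]$, which does not depend on $b_k$.

Given the old data, $e_k$ is centered normal with variance at most $K(1+\|\mathbf y\|^2/\ell)$. Hence $Ee_k^6\le C$.

Fix $t$ and put $\mathbf z=\mathbf b+t\mathbf x$. Almost surely, $\psi'(t)=\mathbf x'\nabla U_k(\mathbf z,\gamma_+)$, where the gradient is in $\mathbf z$ and has norm at most $1+L/\ell$. Given $(\mathbf X,\mathbf z)$, the vector $\mathbf x$ is normal with covariance matrix at most $\Psi$. Its conditional mean satisfies

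$$E\big[\|E(\mathbf x\mid\mathbf X,\mathbf z)\|^2\mid\mathbf X\big]=t^2\,\mathrm{tr}\{\Psi(\sigma^2\mathbf G+t^2\Psi)^{-1}\Psi\}\le K^3t^2m/\ell.$$

Therefore $E[\psi'(t)^2\mid\mathbf X]\le(1+L/\ell)^2(K+K^3t^2m/\ell)$, and so $E[\ell^{-1}\psi'(t)^2]\le C(1+t^2)/n$. By the Cauchy–Schwarz inequality, (7) is at most

$$\frac C{\sqrt n}\int(1+|t|)\,P(|e_k|\ge|t|)^{1/2}\,dt\le\frac C{\sqrt n}\int(1+|t|)^{-2}\,dt\le\frac C{\sqrt n}.\qquad\square$$

In particular, $E|\mathcal A\triangle\mathcal A_+|$ has exact order $m/\sqrt n$ under (A1)–(A3). The old active set is thus a good guess, as was argued in [4]. The difficulty lies in the signs of the refit.

## 4. Distribution of the Least Squares Refit

The matrix $\mathbf G_{\mathcal A}$ in (3) is formed from selected columns and is dependent on $\mathbf s$. Nevertheless, its conditional law can be found exactly.

Let $\Sigma_{(\mathcal A)}$ be the covariance matrix of the predictors in $\mathcal A$ together with the response. Define

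$$\mathbf M=[\mathbf I,\widehat{\boldsymbol\beta}_{\mathcal A}]\,\Sigma_{(\mathcal A)}^{-1}\,[\mathbf I,\widehat{\boldsymbol\beta}_{\mathcal A}]',\qquad q=\mathbf s'\mathbf M\mathbf s. \tag{8}$$

**Theorem 4.1.** *Let $\Sigma$ be positive definite, $n>m$, and $\gamma>0$ nonrandom. Conditionally on $(\widehat{\boldsymbol\beta},\mathbf r)$ with $p\ge1$,*

$$\widetilde{\boldsymbol\beta}_{\mathcal A}\overset d=\widehat{\boldsymbol\beta}_{\mathcal A}+\frac{\gamma}{V_1+\gamma^2q/\|\mathbf r\|^2}\Big(\mathbf M\mathbf s+\sqrt{q/V_2}\;\boldsymbol\xi\Big), \tag{9}$$

*where $\boldsymbol\xi$, $V_1$ and $V_2$ are independent, $\boldsymbol\xi\sim\mathcal N_p(\mathbf 0,\mathbf M-\mathbf M\mathbf s\mathbf s'\mathbf M/q)$ and $V_2\sim\chi^2_{n-p+3}$. The law of $V_1$ is the mixture of $\chi^2_{n-p+2}$ and $\chi^2_{n-p}$ with weights proportional to $1$ and $\gamma^2q/\{(n-p)\|\mathbf r\|^2\}$.*

The first step of the proof is a change of variables of Kac–Rice type. Zhou [19] used the optimality conditions in this way for a fixed design. The last step is the classical Wishart calculation that also gives the law of the sample minimum variance portfolio; see Okhrin and Schmid [16].

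*Proof.* *Step 1: new coordinates.* Fix $\mathcal A$ and $\mathbf s$. For $\mathbf u\in\mathbb R^p$, put

$$\boldsymbol\beta=\mathbf G_{\mathcal A}^{-1}(\mathbf X_{\mathcal A}'\mathbf y-\mathbf u),\qquad\mathbf r=\mathbf y-\mathbf X_{\mathcal A}\boldsymbol\beta,\qquad\mathbf c=\mathbf X'\mathbf r.$$

Then $\mathbf c_{\mathcal A}=\mathbf u$, and $\mathbf r\ne\mathbf 0$ almost surely. Choose measurably an $n\times(n-1)$ matrix $\mathbf Q_{\mathbf r}$ whose columns form an orthonormal basis of $\mathbf r^\perp$. With $\mathbf Z=\mathbf Q_{\mathbf r}'\mathbf X$,

$$\mathbf X=\mathbf r\mathbf c'/\|\mathbf r\|^2+\mathbf Q_{\mathbf r}\mathbf Z. \tag{10}$$

We claim that, for every fixed $\mathbf u$,

$$d\mathbf X\,d\mathbf y=\det(\mathbf G_{\mathcal A})\,\|\mathbf r\|^{-m}\,d\boldsymbol\beta\,d\mathbf r\,d\mathbf c_{\mathcal A^c}\,d\mathbf Z. \tag{11}$$

Let $f(\boldsymbol\beta,\mathbf r,\mathbf X)$ be continuous, with compact support in the open set where $\mathbf r\ne\mathbf 0$ and $\mathbf X$ has full rank. Let $I_1(\mathbf u)$ and $I_2(\mathbf u)$ be its integrals against the two sides of (11). Both are continuous in $\mathbf u$ by dominated convergence.

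Let $g$ be continuous with compact support. Substituting $\boldsymbol\beta$ for $\mathbf u$, with Jacobian $\det\mathbf G_{\mathcal A}$, and then $\mathbf r$ for $\mathbf y$, gives

$$\int g(\mathbf u)I_1(\mathbf u)\,d\mathbf u=\int g(\mathbf X_{\mathcal A}'\mathbf r)f(\boldsymbol\beta,\mathbf r,\mathbf X)\det(\mathbf G_{\mathcal A})\,d\boldsymbol\beta\,d\mathbf r\,d\mathbf X.$$

For fixed $\mathbf r$, (10) gives $d\mathbf X=\|\mathbf r\|^{-m}d\mathbf c\,d\mathbf Z$, so the right side equals $\int gI_2$. Hence $I_1=I_2$, which proves (11).

*Step 2: the law of the Gram matrix.* Take $\mathbf u=\gamma\mathbf s$. By (2), the lasso has active set $\mathcal A$ and signs $\mathbf s$ exactly when $\mathrm{sign}(\boldsymbol\beta)=\mathbf s$ and $\|\mathbf c_{\mathcal A^c}\|_\infty\le\gamma$. This event does not involve $\mathbf Z$, and on it $\boldsymbol\beta=\widehat{\boldsymbol\beta}_{\mathcal A}$.

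For a fixed $\boldsymbol\beta$ and a generic observation $(x,y)$, the law of $x$ given $y-x_{\mathcal A}'\boldsymbol\beta=r$ is $\mathcal N(r\mathbf a,\mathbf H)$, where $\mathbf a$ and $\mathbf H$ depend only on $\boldsymbol\beta$. Substituting $y=x_{\mathcal A}'\boldsymbol\beta+r$ into the density of $(x_{\mathcal A},y)$ shows that $\mathbf H_{\mathcal A\mathcal A}=\mathbf M^{-1}$.

The density of $(\mathbf X,\mathbf y)$ is thus a function of $(\boldsymbol\beta,\mathbf r)$ times

$$\exp\{-\tfrac12\mathrm{tr}\,(\mathbf X-\mathbf r\mathbf a')\mathbf H^{-1}(\mathbf X-\mathbf r\mathbf a')'\}.$$

By (10), the trace is $\mathrm{tr}\,\mathbf Z\mathbf H^{-1}\mathbf Z'$ plus a function of $(\boldsymbol\beta,\mathbf r,\mathbf c)$. Given $(\boldsymbol\beta,\mathbf r,\mathbf c)$, the law of $\mathbf Z$ is therefore that of $n-1$ independent $\mathcal N(\mathbf 0,\mathbf H)$ rows, reweighted by $\det\mathbf G_{\mathcal A}$.

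Put $\mathbf W=\mathbf Z_{\mathcal A}'\mathbf Z_{\mathcal A}$ and $T=1+\gamma^2\mathbf s'\mathbf W^{-1}\mathbf s/\|\mathbf r\|^2$. Then

$$\mathbf G_{\mathcal A}=\mathbf W+\gamma^2\mathbf s\mathbf s'/\|\mathbf r\|^2,\qquad\det\mathbf G_{\mathcal A}=T\det\mathbf W,\qquad\mathbf G_{\mathcal A}^{-1}\mathbf s=\mathbf W^{-1}\mathbf s/T.$$

Multiplying a Wishart density by $\det\mathbf W$ adds two degrees of freedom. Hence $\mathbf W$ has the law $\mathcal W_p(n+1,\mathbf M^{-1})$, reweighted by $T$. This law does not depend on $\mathbf c_{\mathcal A^c}$.

*Step 3: the law of $\mathbf W^{-1}\mathbf s$.* First omit the weight $T$. The first column of the inverse of a $\mathcal W_p(n+1,\mathbf I)$ matrix is $(1,-\mathbf w')'/V_1$. Here $\mathbf w$ and $V_1$ are the coefficients and the residual sum of squares in the regression of one standard normal column on $p-1$ others. They are independent, and $V_1\sim\chi^2_{n-p+2}$.

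The vector $\mathbf w$ is spherically symmetric. By [14, Theorem 3.2.12], $\|\mathbf w\|^2$ is a ratio of independent $\chi^2_{p-1}$ and $\chi^2_{n-p+3}$ variables. Thus $\mathbf w$ is distributed as a standard normal vector divided by $\sqrt{V_2}$.

Apply this to $\mathbf M^{1/2}\mathbf W\mathbf M^{1/2}$, in an orthonormal basis whose first vector is $\mathbf M^{1/2}\mathbf s/\sqrt q$. We obtain

$$\mathbf W^{-1}\mathbf s=\big(\mathbf M\mathbf s+\sqrt{q/V_2}\,\boldsymbol\xi\big)/V_1,\qquad T=1+\frac{\gamma^2q}{\|\mathbf r\|^2V_1}.$$

The weight $T$ changes only the law of $V_1$. The $\chi^2_{n-p+2}$ density divided by its argument equals the $\chi^2_{n-p}$ density divided by $n-p$, which gives the stated mixture. Now (9) follows from (3). □

## 5. Lower Bounds for the DWL-update Algorithm

### 5.1. General Covariance Matrices

For $\eta\ge0$, let

$$R(\eta)=\#\{k\in\mathcal A:\sqrt n\,s_k\widetilde\beta_k<-\eta\}.$$

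Thus $R(0)$ is the number of signs reversed by the refit. We need three lemmas. The first converts reversals into steps, the second shows that many small coefficients are selected, and the third counts large entries of a normal vector.

**Lemma 5.1.** *Under (A1) and (A2), $N_D\ge2R(\eta)-O_P(\sqrt m)$ for each fixed $\eta>0$.*

*Proof.* We have

$$\boldsymbol\beta^0_{\mathcal A}-\widetilde{\boldsymbol\beta}_{\mathcal A}=(\mathbf G_{\mathcal A}+\mathbf x_{\mathcal A}\mathbf x_{\mathcal A}')^{-1}\mathbf x_{\mathcal A}\,(y_+-\mathbf x'\widetilde{\boldsymbol\beta}).$$

Given the old data, the last factor is centered normal with variance at most $K(1+\|\mathbf y\|^2/\ell)$. Hence $\sqrt n\|\boldsymbol\beta^0-\widetilde{\boldsymbol\beta}\|=O_P(1)$. All but $O_P(1)$ of the indices counted by $R(\eta)$ therefore have sign $-s_k$ in $\boldsymbol\beta^0$.

All but $N_H$ of them have sign $s_k$ in $\widehat{\boldsymbol\beta}_+$, and $N_H=O_P(\sqrt m)$ by Theorem 3.2. Each index with both properties costs two steps. □

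**Lemma 5.2.** *Under (A1)–(A3), $|\mathcal A\cap\mathcal J|\ge cm$ with probability tending to one.*

*Proof.* Fix $\mathcal I\subset\mathcal J$, and let $\mathbf r^{\mathcal I}$ be the lasso residual without the predictors in $\mathcal I$. If $\mathcal A\cap\mathcal I=\emptyset$, then $\mathbf r=\mathbf r^{\mathcal I}$ and $\|\mathbf X_{\mathcal I}'\mathbf r^{\mathcal I}\|_\infty\le\gamma$.

Given $(\mathbf y,\mathbf X_{\mathcal I^c})$, the vector $\mathbf X_{\mathcal I}'\mathbf r^{\mathcal I}$ is normal. Each of its entries has variance at least $\|\mathbf r^{\mathcal I}\|^2/K$ given the preceding entries. Since $\gamma\le K\sqrt n$, there is a constant $\alpha<1$ such that

$$P(\mathcal A\cap\mathcal I=\emptyset,\ \|\mathbf r\|^2\ge cn)\le\alpha^{|\mathcal I|}.$$

At most $(e/\eta)^{\eta|\mathcal J|}$ sets $\mathcal I$ omit no more than $\eta|\mathcal J|$ elements of $\mathcal J$. For a small constant $\eta$, the sum of the displayed bounds over these sets tends to zero. Together with (5), this proves the lemma. □

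**Lemma 5.3.** *Let $\mathbf w\sim\mathcal N(\mathbf 0,\Lambda)$ and $\nu(u)=\sum_kP(w_k>u)$. Then*

$$P\big(\#\{k:w_k>u\}<\nu(u+1)/2\big)\le4\|\Lambda\|\,\nu(u)/\nu(u+1)^2.$$

*Proof.* The count is at least $F=\sum_k\min\{1,(w_k-u)_+\}$, and $EF\ge\nu(u+1)$. The Gaussian Poincaré inequality gives $\mathrm{var}(F)\le\|\Lambda\|\nu(u)$. Apply Chebyshev's inequality. □

**Theorem 5.1.** *There are constants $c_0,C_0>0$, depending only on $K$, with the following property. If (A1)–(A3) hold and $n\le c_0m\log m$, then*

$$P\big(N_D\ge me^{-C_0n/m}\big)\to1.$$

*In particular, if $n/m$ is bounded, then $N_D$ is at least a constant times $m$ with probability tending to one.*

*Proof.* Condition on a value of $(\widehat{\boldsymbol\beta},\mathbf r)$ for which (5) and the conclusion of Lemma 5.2 hold. By (8), the eigenvalues of $\mathbf M$ lie between $1/K$ and $K(1+\|\widehat{\boldsymbol\beta}\|^2)\le C$. Hence $cm\le q\le Cm$ and $\|\mathbf M\mathbf s\|^2\le Cm$.

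By (5) and Markov's inequality, there is a set $\mathcal B\subset\mathcal A\cap\mathcal J$ with $|\mathcal B|\ge cm$ on which $\sqrt n|\widehat\beta_k|\le C$ and $|(\mathbf M\mathbf s)_k|\le C$. For $k\in\mathcal B$ and large $m$,

$$\mathrm{var}(\xi_k)=M_{kk}-(\mathbf M\mathbf s)_k^2/q\ge1/(2K).$$

Since $n-p\ge n/(K+1)$, both $V_1$ and $V_2$ lie in $[cn,Cn]$ with probability tending to one. On that event,

$$\zeta_n:=\frac{\sqrt n\,\gamma}{V_1+\gamma^2q/\|\mathbf r\|^2}\in[c,C],\qquad\sqrt{q/V_2}\ge c\sqrt{m/n}.$$

By (9), an index $k\in\mathcal B$ is then counted by $R(1)$ whenever $-s_k\xi_k>u$, where $u=C_1\sqrt{n/m}$ and $C_1$ is a large constant.

Apply Lemma 5.3 to $(-s_k\xi_k)_{k\in\mathcal B}$. We have $\nu(u)\le m$ and, for a suitable $C_0$, $\nu(u+1)\ge2me^{-C_0n/m}$. With $c_0=1/(4C_0)$, the last quantity is at least $2m^{3/4}$. Therefore

$$R(1)\ge me^{-C_0n/m}\ge m^{3/4}$$

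with probability tending to one. Lemma 5.1 completes the proof. □

### 5.2. Independent Predictors

We now make the bound explicit. Suppose that $\Psi=\mathbf I$, that $\sigma>0$ is fixed, and that $\gamma=\gamma_0\sqrt n$ for a fixed $\gamma_0>0$, with $\gamma_+$ as in (A2). Suppose also that the entries of $\sqrt n\boldsymbol\beta^*$ are uniformly bounded and that their empirical law converges to the law of a variable $B$. The simulation in [4, Section 5.3] has this form at each fixed ratio $n/m>1$, after the response is divided by $\sqrt m$. Let $Z$ be standard normal and independent of $B$.

For $n/m\to\delta\in(1,\infty)$, we use the following results of Bayati and Montanari [3] and Miolane and Montanari [13]. Put $\widehat B=\mathrm{sign}(B+\tau Z)(|B+\tau Z|-\theta)_+$ and $a=P(\widehat B\ne0)/\delta$, where $\tau,\theta>0$ solve

$$\tau^2=\sigma^2+E(\widehat B-B)^2/\delta,\qquad\gamma_0=\theta(1-a).$$

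In probability, the empirical law of the pairs $(\sqrt n\beta_k^*,\sqrt n\widehat\beta_k)$ converges to that of $(B,\widehat B)$ in the quadratic Wasserstein distance, $p/n\to a$, and $\|\mathbf r\|^2/n\to\tau^2(1-a)^2$.

With $S=\mathrm{sign}(\widehat B)$, define

$$\omega^2=\sigma^2+\frac{E[B^2;\widehat B=0]}\delta,\qquad d=\frac{E[S(\widehat B-B)]}\delta,\qquad\bar q=a+\frac{d^2}{\omega^2},\qquad\zeta=\frac{\gamma_0}{1-a+\theta^2\bar q/\tau^2},$$

and, writing $\Phi$ for the standard normal distribution function,

$$\rho=E\left[\Phi\left(-\sqrt{\frac{1-a}{\bar q}}\Big\{1+\frac{|\widehat B|}\zeta+\frac{d\,S(\widehat B-B)}{\omega^2}\Big\}\right);\ \widehat B\ne0\right]. \tag{12}$$

The integrand is positive and $P(\widehat B\ne0)>0$, so $\rho>0$.

**Theorem 5.2.** *Consider the model of this subsection.*

*(a) If $n/m\to\delta\in(1,\infty)$, then $R(0)/m\to\rho$ in probability, and $N_D\ge\{2\rho-o_P(1)\}m$.*

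*(b) Let $\pi_0=P(|B+\sigma Z|>\gamma_0)$, and suppose that $n/(2\pi_0m\log m)\to\kappa\in(0,\infty)$. Then $p/m\to\pi_0$ in probability. If $\kappa>1$, then $P(R(0)=0)\to1$. If $\kappa<1$, then $R(0)=m^{1-\kappa+o_P(1)}$. If $\kappa<1/2$, then $N_D\ge m^{1-\kappa-o_P(1)}$.*

*Proof.* Put $\mathbf h=(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)_{\mathcal A}$ and $\omega_n^2=\sigma^2+\|\boldsymbol\beta^*_{\mathcal A^c}\|^2$. In this model, (8) becomes

$$\mathbf M=\mathbf I+\mathbf h\mathbf h'/\omega_n^2,\qquad\mathbf M\mathbf s=\mathbf s+\mathbf h(\mathbf h'\mathbf s)/\omega_n^2,\qquad q=p+(\mathbf h'\mathbf s)^2/\omega_n^2.$$

(a) Since $p/m\to P(\widehat B\ne0)$, the fraction of indices with $0<\sqrt n|\widehat\beta_k|\le\eta$ tends to $P(0<|\widehat B|\le\eta)$, which vanishes as $\eta\to0$. The convergence of the empirical law therefore extends to the signs. It follows that, in probability,

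$$\omega_n^2\to\omega^2,\qquad\mathbf h'\mathbf s/\sqrt n\to d,\qquad q/n\to\bar q,\qquad V_1/n,\ V_2/n\to1-a,\qquad\zeta_n\to\zeta.$$

The covariance matrix of $\boldsymbol\xi$ has norm $O_P(1)$ and equals the identity on the orthogonal complement of $\mathbf h$ and $\mathbf s$. Thus we may write $\boldsymbol\xi=\mathbf g+\mathbf w$, where $\mathbf g$ is conditionally standard normal and $\|\mathbf w\|=O_P(1)$. By (9), up to an error of Euclidean norm $o_P(\sqrt m)$, the numbers $\sqrt n\,s_k\widetilde\beta_k$ equal

$$\sqrt n|\widehat\beta_k|+\zeta\Big\{1+\frac d{\omega^2}\sqrt n\,s_kh_k+\sqrt{\frac{\bar q}{1-a}}\,s_kg_k\Big\},\qquad k\in\mathcal A.$$

By the law of large numbers for $\mathbf g$, their empirical law converges, and the limit has no atoms. Hence $R(\eta)/m$ converges for every $\eta\ge0$ to a continuous function of $\eta$, whose value at zero is (12). Apply Lemma 5.1 and let $\eta\to0$.

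(b) By (2), $\sqrt n\widehat{\boldsymbol\beta}$ is obtained by soft thresholding, at level $\gamma_0$, the vector

$$\sqrt n\widehat{\boldsymbol\beta}+\mathbf X'\mathbf r/\sqrt n=\sqrt n\boldsymbol\beta^*+\mathbf X'\boldsymbol\varepsilon/\sqrt n-(\mathbf G/n-\mathbf I)\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*).$$

Since $m/n\to0$, the last term has norm $o_P(\sqrt m)$ by (5). The empirical law of this vector therefore tends to that of $B+\sigma Z$. This shows that $p/m\to\pi_0$. It also shows that, for each $\eta>0$, the set $\mathcal B_\eta=\{k\in\mathcal A:\sqrt n|\widehat\beta_k|\le\eta\}$ contains a positive limiting fraction of the indices.

By (5), $\|\mathbf M-\mathbf I\|\to0$ and $|(\mathbf M\mathbf s)_k-s_k|=O_P(m/n)(1+\sqrt n|\widehat\beta_k|)$ uniformly in $k$. Moreover, $\zeta_n\to\gamma_0$ and $q/V_2\sim1/(2\kappa\log m)$. Thus (9) gives, uniformly in $k\in\mathcal A$,

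$$\sqrt n\,s_k\widetilde\beta_k=\{1+o_P(1)\}\big(\sqrt n|\widehat\beta_k|+\gamma_0\big)+\{1+o_P(1)\}\frac{\gamma_0s_k\xi_k}{\sqrt{2\kappa\log m}}.$$

A reversal requires $-s_k\xi_k>\{1-o_P(1)\}\sqrt{2\kappa\log m}$, and $\mathrm{var}(\xi_k)\le1+o_P(1)$. Markov's inequality gives the assertion for $\kappa>1$ and the upper bound on $R(0)$ for $\kappa<1$.

Conversely, $\mathrm{var}(\xi_k)\to1$ uniformly on $\mathcal B_\eta$. Put $u=(1+3\eta/\gamma_0)\sqrt{2\kappa\log m}$. With probability tending to one, every $k\in\mathcal B_\eta$ with $-s_k\xi_k>u$ is counted by $R(\eta)$. In Lemma 5.3, both $\nu(u)$ and $\nu(u+1)$ equal $m^{1-\kappa(1+3\eta/\gamma_0)^2+o_P(1)}$. For $\kappa<1$ and small $\eta$ the exponent is positive, so $R(\eta)$ is at least of this size. Since $\eta$ is arbitrary, the lower bound on $R(0)$ follows. For $\kappa<1/2$, Lemma 5.1 gives the bound on $N_D$. □

In terms of the number of selected variables, reversals disappear at $n\approx2p\log p$. In the range of part (b) below $n\approx p\log p$, the DWL-update algorithm exceeds the optimal number of steps by a power of $m$.

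The constant $\rho$ can be small. For $B=0$, $\delta=2$ and $\theta=\tau/2$, formula (12) gives $\rho\approx0.007$, so $2\rho m$ is between one and two at $m=100$. There is thus no conflict with the small step counts reported in [4] at that dimension.

### 5.3. An Example for All Sample Sizes

With correlated predictors, a larger sample need not help. Let $m$ be a multiple of 3, and let $\Psi$ be block diagonal with blocks

$$\Psi_0=\begin{pmatrix}1&0&0.6\\0&1&0.6\\0.6&0.6&1\end{pmatrix},\qquad\Psi_0^{-1}\mathbf 1=\tfrac17(10,10,-5)'.$$

Zhao and Yu [18] used a matrix of this form to show that the lasso can select inconsistently. Let the response be standard normal and independent of the predictors, and take $\gamma=\sqrt n$ and $\gamma_+=\sqrt{n+1}$. For $n\ge2m$, (A1)–(A3) hold with $K=7$.

**Theorem 5.3.** *In this example, there is a constant $c>0$ such that $P(N_D\ge cm)\to1$ as $m\to\infty$, uniformly in $n\ge2m$.*

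*Proof.* Let $\eta>0$ be a small constant. Choose $K_0$ so that $\|\mathbf G/n-\Psi\|\le\eta$ with probability tending to one whenever $n\ge K_0m$. Theorem 5.1 covers $n\le K_0m$, so assume $n\ge K_0m$.

Put $\mathbf g=\mathbf X'\mathbf y/\|\mathbf y\|\sim\mathcal N(\mathbf 0,\Psi)$, and let $\mathbf u$ minimize $\frac12\mathbf u'\Psi\mathbf u-\mathbf g'\mathbf u+\|\mathbf u\|_1$. The blocks of $\mathbf u$ are independent and identically distributed. Call a block *good* if it lies in $[0.2,0.4]^3$. By (2), this happens when the corresponding block of $\mathbf g$ lies in $\mathbf 1+\Psi_0[0.2,0.4]^3$, an event of positive probability. With probability tending to one, there are at least $c_1m$ good blocks, where $c_1>0$ does not depend on $\eta$.

The vector $\mathbf u$ also solves (1) with matrix $\mathbf G/n$, linear term $\mathbf g+(\mathbf G/n-\Psi)\mathbf u$ and penalty 1. The vector $\sqrt n\widehat{\boldsymbol\beta}$ solves the same problem with linear term $\mathbf g\|\mathbf y\|/\sqrt n$. Lemma 2.1(a) and the bound on $\|\mathbf G/n-\Psi\|$ give, with probability tending to one,

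$$\|\sqrt n\widehat{\boldsymbol\beta}-\mathbf u\|\le C\eta\sqrt m,\qquad\|(\mathbf G_{\mathcal A}/n)^{-1}\mathbf s-\Psi_{\mathcal A\mathcal A}^{-1}\mathbf s\|\le C\eta\sqrt m.$$

In all but $C\eta^2m$ blocks, every entry of both differences is below $0.1$ in absolute value. For small $\eta$, this includes at least $c_1m/2$ good blocks.

In each such block, the three lasso coefficients are positive and at most $0.5/\sqrt n$. By (3), the third entry of $\sqrt n\widetilde{\boldsymbol\beta}$ in that block is at most $0.5-5/7+0.1<-0.1$. Hence $R(0.1)\ge c_1m/2$, and Lemma 5.1 applies. □

If $n/m^2\to\infty$, Theorem 3.2 shows that $N_H=0$ with probability tending to one. The old active set and all its signs are then still correct, yet the DWL-update algorithm takes at least $cm$ steps. Over the sample sizes $2m\le n\le N$, with $N\ge4m$, its expected total number of steps is at least $cmN$, while that of the homotopy is at most $Cm\sqrt N$.

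## 6. Discussion

The DWL-update algorithm keeps the old active set but takes its signs from the refit. Under (A1)–(A3) with $n$ of order $m$, the active set is wrong in order $\sqrt m$ places on average, while the signs are wrong in order $m$ places. Continuing from the old solution, as the homotopy does, removes the second source of error and is optimal up to a constant.

The results apply to each regression in the modified Cholesky decomposition, because principal submatrices inherit the eigenvalue bounds. Consider an $m$-dimensional normal vector with eigenvalues in $[1/K,K]$, a sample size $2m\le n\le Km$, and penalties satisfying (A2). Summing over the rows shows that one update of the Cholesky factor takes at least $cm^2$ DWL steps on average, while the optimal order is $m^{3/2}$.

Our lower bounds count insertions and deletions. They do not bound the arithmetic cost of methods that change many indices at once or return approximate solutions. We have not proved an upper bound on $N_D$, so Theorem 5.2(b) does not establish that the DWL-update algorithm is optimal above the threshold. Nor have we treated $n\le m$, serially dependent observations, or penalties chosen from the data, such as the equi-angular penalty of [4].
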